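# A universality theorem for highway pricing with two origin-destination pairs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the bilevel problem of setting profit-maximizing tolls on a directed network. With one origin-destination pair, network flow methods apply once the users' path, or the set of toll arcs they take, is known. We show that a second pair destroys this structure. Given a nonempty mixed 0–1 set in the unit cube, we build in linear time a two-pair instance whose optimal toll vectors form an affine copy of that set. With prescribed paths, the two-pair problem is therefore as hard as deciding general linear inequalities. With prescribed toll arcs it is NP-hard, even on planar networks of bounded cutwidth with fixed costs 0 and 1. On acyclic networks, three pairs yield every rational polytope in the unit cube as a translated coordinate projection of the optimal set, and two pairs do not.

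**Keywords:** Pricing. Networks. Bilevel programming. Universality.

## 1 Introduction

We study the toll optimization problem (TOP) of Labbé, Marcotte and Savard [14]. A leader sets tolls on some arcs of a network, users travel on shortest paths, and the leader collects the tolls they pay. Besides proving NP-hardness, these authors gave polynomial procedures for two cases with a single origin-destination pair. If the users' path is known, optimal tolls come from one shortest path computation. If only the toll arcs in use are known, the path is first recovered from a minimum cost flow. The present paper determines how far these results extend to several pairs.

For one pair, TOP was proved strongly NP-hard, with nonnegative or unrestricted tolls, by Roch, Savard and Marcotte [15]. Hardness of approximation was obtained by Joret [13] and by Briest et al. [2]. In these reductions the difficulty lies in selecting the toll arcs to be used, so they do not address the two cases above. Elbassioni et al. [10] proved that a related pricing problem is strongly NP-hard on a line, with an unbounded number of customers. Bui, Carvalho and Neto [5] give a polynomial algorithm for a fixed number of toll arcs.

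Finding the best tolls for prescribed paths is known as the *inverse problem*, and is a subroutine in the heuristics of Brotcorne et al. [3, 4]. It is a linear program. We know of no earlier lower bound for it when the number of pairs is fixed.

In the first part of the paper, we show that two pairs can impose any bounded system of linear and binary constraints on the optimal tolls. One commodity travels along a highway. The second has alternative routes that visit the highway's toll arcs in reverse order. The first bounds sums of tolls from above, and the second bounds other sums from below.

The closest earlier results concern flows. Itai [12] reduced linear programming to two-commodity flow, and Ding, Kyng and Zhang [9] made this reduction nearly linear for polynomially bounded programs. De Loera and Onn [8] proved a universality theorem for three-way transportation polytopes. We borrow the first step of these works, which removes large coefficients by binary expansion. Their later steps do not apply directly, because in the inverse problem every priced arc that matters must lie on one of two prescribed shortest paths. Bernstein, Bodwin and Wein [1] showed that prescribing many shortest paths can force exponentially spread arc lengths. Here two paths force exponentially large denominators.

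In the second part, we derive lower bounds.

- The two-pair inverse problem is as hard as general linear feasibility, under a linear-time reduction. With a common origin it is dual to a minimum cost flow problem, which takes almost linear time for polynomially bounded integer data [6].
- Two-pair TOP is NP-hard on planar networks of bounded cutwidth with fixed costs 0 and 1, even when the toll arcs in use are known. With one pair and nonnegative tolls, dynamic programming solves such instances.
- On acyclic networks, exactly three pairs are needed to represent all rational polytopes in the unit cube.

Section 2 contains the main construction and Section 3 its consequences. A small instance is worked out in Section 4, and Section 5 lists some open questions.

## 2 A universal network

Let $G=(N,A)$ be a directed graph, possibly with parallel arcs, with fixed costs $c_a\ge0$. Each toll arc $a$ receives a toll $T_a\ge l_a$, where $l_a$ may be $-\infty$. We put $T_a=0$ on the other arcs. The *length* of an arc is $c_a+T_a$, and tolls may not create a cycle of negative length.

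Commodity $k$ has demand $d_k>0$ and travels on a shortest path from $s_k$ to $t_k$. Ties are resolved in the leader's favour. TOP asks for tolls that maximize the total payment.

Let $\gamma_k(0)$ be the least fixed cost of an $s_k$–$t_k$ path. Let $\gamma_k(\infty)$ be the least cost of a toll-free one, which we assume exists. As noted in [14], the profit is at most

$$\pi=\sum_k d_k\,\bigl(\gamma_k(\infty)-\gamma_k(0)\bigr).$$

We call a toll vector *perfect* if its profit is $\pi$. The toll paid on a path is its length minus its fixed cost. Hence $T$ is perfect if and only if every commodity $k$ has a shortest path of fixed cost $\gamma_k(0)$ and length $\gamma_k(\infty)$. When perfect vectors exist, they are exactly the optimal ones. As in [15], our reductions turn on whether $\pi$ is attained.

Given a path $p_k$ for each commodity, the inverse problem is

$$
\begin{array}{lll}
\text{(INV)}\quad\displaystyle\max_{T\ge l,\ \lambda} & \displaystyle\sum_k d_k\sum_{a\in p_k}T_a\\[2ex]
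\text{subject to} & \lambda^k_j-\lambda^k_i\le c_a+T_a & \text{for all } k \text{ and } a=(i,j)\in A,\\
& \lambda^k_j-\lambda^k_i= c_a+T_a & \text{for all } k \text{ and } a=(i,j)\in p_k.
\end{array}
$$

For comparison, we first record the easy case, which is essentially contained in [3, 14].

**Proposition 1** *If all pairs share an origin, or all share a destination, INV reduces to the dual of a transshipment problem. If it is feasible, and the costs and finite lower bounds are integers, it has an integer optimal solution.*

**Proof.** Reversing the arcs if necessary, assume a common origin. Close the toll arcs outside the paths by prohibitive tolls, and discard unreachable nodes. The distances from the origin can serve as $\lambda^k$ for every $k$. After $T$ is eliminated by the equalities, each constraint bounds a difference $\lambda_j-\lambda_i$. This system is totally unimodular, and the objective is bounded by $\pi$. □

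A *mixed 0–1 set* is a set of the form

$$S=\{y\in[0,1]^n:\ Ey\le b,\ \ y_j\in\{0,1\}\text{ for } j\in J\}$$

with $E$ and $b$ integer. Its *size* $\sigma$ is the number of rows and columns plus the total number of binary digits of the nonzero data.

A *literal* is a variable $u$ or its complement $\bar u=1-u$. An *elementary system* has variables in $[0,1]$, some of them binary, and equations

$$\ell_1+\dots+\ell_r=\beta,\qquad 2\le r\le4,\quad \beta\in\{0,\dots,r\}, \tag{1}$$

where the $\ell_i$ are literals, not necessarily distinct.

**Proposition 2** *From $S$ one can construct in time $O(\sigma)$ an elementary system, with the same binary variables, whose solutions are the points $(y,\psi(y))$ with $y\in S$, for some affine map $\psi$.*

**Proof.** Introduce a variable $o$ with $o+o=0$, so that $\bar o=1$. The equation $u+v+\bar w+\bar w=2$ defines a new variable $w$ as the average of two literals $u$ and $v$. This average always lies in $[0,1]$.

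Take a row of $Ey\le b$. Move terms so that all coefficients are positive, write the constant as a multiple of $\bar o$, and expand the coefficients in binary. Each side becomes a sum of terms $2^i\ell$. Suppose there are $f\ge1$ terms in all, with exponents less than $B$, and put $h=B+\lceil\log_2f\rceil$.

For $i=0,\dots,h-1$, pair off the terms of weight $2^i$ on each side, adding a term $2^io$ if their number is odd. Replace each pair by $2^{i+1}$ times the average of its literals. Every replacement either lowers the number of terms or uses an added term, so at most $f+2h$ variables are created.

The row now reads $2^hu\le2^hv$, where an empty side is represented by $o$. Replace it by $u+w+\bar v=1$ with a new variable $w$. Every new variable is an affine function of $y$, and the total number of them is $O(\sigma)$. □

**Theorem 1** *Let $S$ be a mixed 0–1 set of size $\sigma$ with $\nu$ binary variables. One can construct in time $O(\sigma)$ a network with two origin-destination pairs, $O(\sigma)$ arcs and integer fixed costs at most $\nu+12$, such that the following holds for all positive demands and all lower bounds $l_a\le1$.*

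1. *The set of perfect toll vectors is $\Phi(S)$, where $\Phi$ is an affine map that has $1+y_1,\dots,1+y_n$ among its coordinates.*
2. *In every solution of profit $\pi$, all toll arcs carry flow. If $\nu=0$, all such solutions use the same two paths, which the construction provides.*

*In particular, if $S$ is nonempty, the set of optimal toll vectors is affinely isomorphic to $S$.*

**Proof.** Start from the elementary system of Proposition 2 and form a list of *tests*. Each equation (1) contributes the two tests

$$\ell_1+\dots+\ell_r\ge\beta,\qquad \bar\ell_1+\dots+\bar\ell_r\ge r-\beta.$$

Each variable $u$ contributes the tests $u\ge0$ and $\bar u\ge0$, and the *closing test* $u+\bar u\ge1$. Put $L=\nu+9$. The network has three parts.

*The highway.* Create a toll arc of fixed cost zero, called a *copy*, for each occurrence of a literal in a test. For each binary variable $u$, create one spare copy of $u$ and one of $\bar u$. Every variable then has as many copies as its complement.

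Arrange the copies belonging to $u$ in a *block* $u,\bar u,\dots,u,\bar u$, so that the closing test owns the last copy of $u$ and the first copy of $\bar u$. Concatenate the blocks into a sequence $e_1,\dots,e_m$. Write $e_i^-$, $e_i^+$ and $T_i$ for the tail, head and toll of $e_i$.

Join $e_i^+$ to $e_{i+1}^-$ by a toll-free *separator* of cost $L$. The resulting path from $s_1=e_1^-$ to $t_1=e_m^+$ is the highway. Whenever $e_i$ and $e_{i+1}$ are in the same block, add a toll-free *bypass* $(e_i^-,e_{i+1}^+)$ of cost $L+3$.

*The test routes.* Add nodes $s_2$ and $t_2$, and a toll-free *direct arc* $(s_2,t_2)$ of cost $L$. For a test with $r$ literals and right-hand side $\beta$, add toll-free arcs that lead from $s_2$ through its $r$ copies, in decreasing order of index, to $t_2$. The first of these arcs costs $L-r-\beta\ge1$, and the others cost zero.

*The service road.* Add nodes $q_\nu,\dots,q_1$, put $q_0=t_2$, and add a toll arc $g=(s_2,q_\nu)$ of fixed cost zero. For the $j$-th binary variable in highway order, join $q_j$ to $q_{j-1}$ by three branches. One branch is a toll-free arc of cost 1. Each of the other two passes through one spare copy, by means of toll-free arcs of cost zero. A *service route* consists of $g$ followed by one branch for each $j$.

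The network has the following properties.

- **(A)** The highway is the only $s_1$–$t_1$ path of fixed cost $\gamma_1(0)$, and $\gamma_1(\infty)-\gamma_1(0)=3m/2$.
- **(B)** The inequalities $T_i+T_{i+1}\le3$, one for each bypass, are necessary for the highway to be a shortest path. They are sufficient when $T\ge0$.
- **(C)** Every $s_2$–$t_2$ path other than the direct arc, the test routes and the service routes has fixed cost at least $L$.

To prove them, observe that a path which leaves the highway by an arc other than a bypass does so at some $e_i^+$, and can return only at a node $e_j^-$ with $j<i$. When $T\ge0$, distance measured along the highway is nondecreasing, so such an excursion is never a shortcut. A bypass is a shortcut exactly when its inequality fails. This gives (B).

By the same observation, an $s_1$–$t_1$ path must pass from index $i$ to index $i+1$ by a separator or a bypass, for every $i<m$. A path of least fixed cost therefore uses no bypass. It cannot leave the highway either, since it would return to a node already visited.

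The bypasses with odd $i$, joined by separators, form a toll-free path of cost $\gamma_1(0)+3m/2$. Property (B), applied with all tolls equal to $3/2$, shows that no toll-free path is cheaper. This gives (A).

Finally, each copy belongs to exactly one test route or branch. Any path not listed in (C) must therefore use a separator or a bypass, which proves (C). It follows that $\gamma_2(\infty)=L$. Also $\gamma_2(0)=0$, and this value is attained exactly by the service routes that avoid the branches of cost 1.

Now let $T$ be perfect, and put $z_i=T_i-1$. By (A) and (B), we have $\sum_i z_i=m/2$, and $z_i+z_{i+1}\le1$ within each block. Summing over odd $i$ shows that $z_i+z_{i+1}=1$ for every odd $i$. Hence, within a block,

$$z_{i+2}\le1-z_{i+1}=z_i\qquad(i\text{ odd}). \tag{2}$$

Every test route has length at least $L$. For a test with right-hand side $\beta$, this means that

$$\sum_{e_i\text{ in the test}}z_i\ \ge\ \beta. \tag{3}$$

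For the closing test, (3) says that the last odd $z_i$ of the block is at least the first. Thus equality holds throughout (2). All copies of $u$ have a common value, which we call $u$, and all copies of $\bar u$ have the value $1-u$. The remaining tests give $0\le u\le1$ and the equations (1).

Some service route of fixed cost zero is a shortest path. Each copy on it has toll at most 1, since otherwise the branch of cost 1 would be shorter. So each binary variable satisfies $u=0$ or $\bar u=0$, and the route has length $T_g+\nu=L$. We conclude that

$$T_g=9,\qquad T_i=1+(\text{value of the literal copied by } e_i) \tag{4}$$

for a solution of the elementary system.

Conversely, define $T$ by (4) from any solution. All tolls are at least 1. By (A) and (B), the highway is a shortest path of length $\gamma_1(\infty)$. Test routes and service routes have length at least $L$, and by (C) so do all other $s_2$–$t_2$ paths. The service route through the spare copies of value zero has fixed cost zero and length $L$. Hence $T$ is perfect.

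Formula (4) and Proposition 2 define $\Phi$. Statement 2 holds because commodity 1 takes the highway and commodity 2 takes a service route. □

**Remarks.**

1. Proposition 1 covers the only exceptional patterns of origin-destination pairs. Any other pattern contains two pairs with different origins and different destinations. Choose $C>\max_k\gamma_k(\infty)$, and attach these two pairs to $s_1,t_1$ and $s_2,t_2$ by toll-free arcs of cost $2C$. Give every other pair a toll-free arc of cost $3C$. Crossing the original network then has fixed cost at least $4C$, and a trip through an intermediate terminal has fixed cost at least $6C$. The perfect toll vectors are therefore unchanged.

2. The general taxation model of [14] is itself covered. In the notation of that paper, assume that the sets $\Theta$ and $\Pi$ are bounded. The follower's multipliers $\lambda$ can be taken basic, and hence bounded by a number of polynomial length. Complementarity then takes one binary variable per row, and the revenue equals the linear expression $\lambda b-cx-dy$. Thus the solutions with revenue at least a given rational number are an affine image of the perfect toll vectors of a two-pair network of polynomial size.

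## 3 The limits of the polynomial cases

### 3.1 The paths are prescribed

Every rational polytope can be scaled into the unit cube. By Theorem 1, every nonempty one is therefore affinely isomorphic to the set of optimal tolls of a two-pair inverse problem.

Taking $S=\{2^{-h}\}$ gives an instance with $O(h)$ arcs and integer costs at most 12 whose unique optimal toll vector has a component $1+2^{-h}$. So the integrality in Proposition 1 cannot be replaced, for two pairs, by any subexponential bound on denominators. The next result shows that a method comparable in speed to network flow algorithms would speed up general linear programming as well.

**Corollary 1** *Suppose that the optimal value of INV, with two pairs, unit demands and fixed costs in $\{0,\dots,12\}$, can be compared exactly with $\pi$ in time $O(|A|^\theta)$, where $\theta\ge1$. Tolls may be taken nonnegative or unrestricted. Then the feasibility over the reals of any system $Ey\le b$ with integer data of size $\sigma$ can be decided in time $O(\sigma^\theta)$.*

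**Proof.** A determinant is bounded in absolute value by the product of the 1-norms of its rows, so all subdeterminants of $(E\ \,b)$ are bounded by $2^\sigma$. By Cramer's rule, a feasible system has a solution with all $|y_j|\le2^\sigma$. Feasibility is thus equivalent to that of

$$E(y'-y'')\le b\tau,\qquad 2^\sigma\tau=1,$$

with all variables in $[0,1]$. This system has size $O(\sigma)$. Apply Theorem 1 and prescribe the two paths it provides. The value of INV is $\pi$ if and only if the system is feasible. □

### 3.2 The toll arcs in use are prescribed

The *cutwidth* of a network is the least $w$ such that, for some ordering of the nodes, at most $w$ arcs run between any initial segment and its complement. It is an upper bound on pathwidth and treewidth. Grids with a fixed number of rows, such as the test networks of [14], have bounded cutwidth.

We first make the construction planar. No crossing gadget is needed, because neither commodity gains by turning onto a road built for the other.

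**Proposition 3** *Let $D$ be an integer, $1\le D\le m$, such that the indices of the copies on any one test route differ by at most $D$. Then statements 1 and 2 of Theorem 1 hold for a planar network of cutwidth $O(D)$ with fixed costs in $\{0,1\}$, constructible in polynomial time.*

**Proof.** We draw two families of polygonal curves. The *westbound* curves are directed from right to left.

- A test route whose largest index is $\rho$ is drawn as the segment from $(\rho+1,D+2)$ to $(\rho-D-1,0)$. The direct arc is drawn likewise, with $\rho=0$. These segments are parallel and distinct.
- A horizontal line leads from $s_2=(m+3,D+2)$ through the upper ends of these segments. Another leads through their lower ends to $t_2=(-D-3,0)$.
- The service road begins with the arc $g$ from $s_2$ to $(m+2,D+4)$, continues horizontally to $(-D-2,D+4)$, and descends to $t_2$. Above the block $e_i,\dots,e_{i'}$ of a binary variable, it splits into three branches at abscissa $i'+\frac12$, and these merge at $i-\frac12$. Over the interval $[i-\frac14,i'+\frac14]$ the branches run at heights $D+3$, $D+4$ and $D+5$.

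The *eastbound* curves are directed from left to right.

- The highway zigzags through the points $(i-\frac14,D+6)$ and $(i+\frac14,-1)$, for $i=1,\dots,m$. Its ends are $s_1$ and $t_1$.
- The bypass of $e_i,e_{i+1}$ follows the highway from $(i-\frac14,D+6)$ to $(i+\frac54,-1)$. Its two inner corners are raised by $\frac12$ if $i$ is odd, and lowered by $\frac12$ if $i$ is even.

Curves of the same family meet only at the junctions described. Place a node at every end, corner and meeting point.

The $i$-th descent of the highway crosses the segment or branch that owns $e_i$ exactly once, at a point lying on no other curve. Expand this node into the toll arc $e_i$, attaching both incoming arcs to its tail and both outgoing arcs to its head. The incoming arcs are adjacent around a crossing, so the network remains planar. Both ends of $e_i$ are given the abscissa of the crossing.

Rank the distinct abscissae of the nodes by consecutive integers, and let $M=L+2m$. An eastbound arc costs $M$ times the increase in rank, plus 3 if it is the first arc of a bypass. The first arc of each slanted segment, and of each toll-free branch, carries the fixed cost that this route or branch had before. All other westbound arcs cost zero.

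An $s_2$–$t_2$ path without eastbound arcs is the direct route, a test route or a service route, with its former cost and toll arcs. Any other $s_2$–$t_2$ path has fixed cost at least $M\ge L$. This gives (C).

Let $F$ be the fixed cost of the highway. An $s_1$–$t_1$ path without westbound arcs is the highway with some bypasses substituted. Each bypass adds 3 to the fixed cost and avoids its two toll arcs. An $s_1$–$t_1$ path with a westbound arc must regain the rank it loses, so its fixed cost is at least $F+M>F+3m/2$. Under the inequalities of (B), the highway has length at most $F+3m/2$. This gives (A) and (B), and the rest of the proof of Theorem 1 applies unchanged.

A vertical line meets $O(D)$ curves, and degrees are bounded. Ordering the nodes by abscissa therefore gives cutwidth $O(D)$. There are $O(m^2)$ arcs, each of integer cost $O(m^3)$. Subdividing those of positive cost into arcs of cost 1 preserves planarity and does not increase cutwidth. □

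**Theorem 2** *There is a constant $w$ for which it is NP-hard to decide whether TOP has value $\pi$ on planar networks of cutwidth at most $w$, with two pairs, unit demands and fixed costs in $\{0,1\}$. This holds for nonnegative and for unrestricted tolls. It remains true if the set of toll arcs carrying flow is prescribed.*

**Proof.** We reduce from Subset Sum, building its numbers digit by digit, as Ganian and Ordyniak [11] do for integer programs.

Choose $2^B$ larger than the target and than the sum of the items, and add one item equal to $2^B$ minus the target. The question becomes whether

$$\sum_j\alpha_jx_j=2^B$$

has a binary solution, where $0<\alpha_j<2^B$.

We use a sequence of stages, each with three variables $x,u,v$ in $[0,1]$. Primes refer to the next stage. In the very first stage, $v=0$. In the first stage of item $j$, the variable $x$ is binary and $u=0$. For each of the $B$ digits $\delta$ of $\alpha_j$, starting with the least significant, we append a stage with

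$$x'=x,\qquad v'=v,\qquad 2u'=u+\delta x.$$

In the last of these stages, $u=\alpha_jx/2^B$. The first stage of the next item has $v'=v+u$. After the last item we require $v+u=1$. This system is solvable exactly when the Subset Sum instance is.

All the equations can be written in the form (1). For instance, $x'=x$ is $x'+\bar x=1$, and $2u'=u$ is $u+\bar u'+\bar u'=2$. Each variable occurs a bounded number of times, and each equation involves at most two consecutive stages. If the blocks are listed stage by stage, $D$ is therefore an absolute constant.

Proposition 3 now gives the required network. Every solution of profit $\pi$ uses all toll arcs, so prescribing this set does not change the answer. □

**Remark.** With one pair and nonnegative tolls, the same class of networks is polynomially solvable. By Proposition 1, some optimal toll vector is integer. Its distances from the origin, truncated at the distance of the destination, are potentials in $\{0,\dots,|A|\}$. It suffices to choose such potentials together with a 0–1 flow, subject to conditions that each involve one node and its incident arcs. A sweep along an ordering of width $w$ does this with $|A|^{O(w)}$ states. With two pairs, a single toll in $[1,2]$ can carry an entire partial sum across a cut.

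### 3.3 The case of an acyclic network

The networks above have directed cycles, since the test routes run against the highway. We now show that forbidding cycles costs exactly one more pair. An instance of TOP or INV *represents* a nonempty polytope $P\subset\mathbb R^n$ if the projection of its optimal toll vectors on some $n$ toll arcs is a translate of $P$.

**Proposition 4** *For $\nu=0$, Theorem 1 and Corollary 1 hold for acyclic networks with three pairs and integer fixed costs at most 35. In particular, these instances represent every nonempty rational polytope in the unit cube.*

**Proof.** Here $L=9$. Keep the highway, its bypasses, the direct arc, the arc $g$, and the routes of the tests $u\ge0$ and $\bar u\ge0$. Delete the toll-free arcs of the other test routes.

Build a second highway, from $s_3$ to $t_3$, in which toll arcs of fixed cost zero alternate with separators of cost $L$. It has one block for each deleted route. If the corresponding test has $r\ge2$ copies and right-hand side $\beta$, the block contains one toll arc $e_i'$ for each of these copies $e_i$. A single bypass of cost $(r-1)L+2r-\beta$ spans the block.

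For each $e_i'$, add a route from $s_2$ through $e_i$ and then $e_i'$ to $t_2$. Its first arc costs $L-3$ and its other connecting arcs cost zero. The network is acyclic, as we see by listing $s_2$, the first highway, the second highway and $t_2$ in this order.

Properties (A) and (B) still hold, and (C) holds with the new routes in place of the deleted ones. Commodity 3 attains its bound exactly when it uses the second highway and the tolls $T_i'$ in each block sum to $2r-\beta$.

If $T$ is perfect, the new routes give $T_i+T_i'\ge3$. Summing over a block yields (3), and so (4) follows as before. At a solution of the elementary system, every test whose route was deleted holds with equality. This forces $T_i'=3-T_i$. Conversely, (4) together with $T_i'=3-T_i$ defines tolls that are at least 1 and meet all the conditions above. □

For the lower bound we need a fact about a classical family of polyhedra (see Cottle and Veinott [7]). The *direction space* of a nonempty polyhedron is the linear space parallel to its affine hull.

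**Proposition 5** *Let $Q$ be a nonempty polyhedron defined by inequalities $a\xi\le\beta$, where each row $a$ is an integer vector with at most one positive entry, and that entry equals 1. Then the direction space of $Q$ is spanned by 0–1 vectors.*

**Proof.** The sign condition makes $Q$ closed under componentwise maximum. Let $U$ be the set of coordinates that are not constant on $Q$, and let $\xi$ be a relative interior point. For each $i\in U$, some point of $Q$ exceeds $\xi$ in coordinate $i$. Taking the maximum of these points and $\xi$, we obtain $\xi'\in Q$ with $\xi'-\xi$ positive on $U$.

Consider the inequalities that are tight on all of $Q$, and restrict their rows to $U$. Each restricted row is orthogonal to $\xi'-\xi$. If it is nonzero, it therefore has an entry 1 and a negative entry, and its entries sum to at most zero.

By Farkas' lemma, some combination of these rows with all weights positive vanishes. Each row must then sum to exactly zero. So every nonzero restricted row has one entry $1$, one entry $-1$, and no other nonzero entry. The direction space is thus defined by equations $\eta_i=\eta_j$, together with $\eta_i=0$ for $i\notin U$. □

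**Theorem 3** *If an acyclic instance of TOP or INV with two pairs represents a polytope of dimension at least 7, then two distinct points of that polytope differ by a multiple of a $\{0,\pm1\}$-vector. In particular, no such instance, whatever its size and data, represents*

$$\{(y,2y):\ y\in[0,\tfrac12]^7\}.$$

**Proof.** The optimal set of TOP is a finite union of optimal sets of INV, so we may fix paths $p_1$ and $p_2$. The arcs onto which we project lie on these paths, since any other toll can be raised without limit.

Let $V$ be the set of nodes on the two paths. Let $\delta(i,j)$ be the least cost of a toll-free path from $i$ to $j$, with $\delta(i,i)=0$. For $\varphi\in\mathbb R^V$, put

$$\bar\delta(i,j)=\delta(i,j)+\varphi_i-\varphi_j .$$

Fix a topological order. For each initial segment $W$, let $Q_W$ be the polyhedron of vectors $\varphi$ that satisfy the following conditions, where those involving an infinite $\delta$ are omitted.

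- **(a)** On each arc $a=(i,j)$ of $p_1$ or $p_2$, the quantity $T_a(\varphi)=\varphi_j-\varphi_i-c_a$ is zero if $a$ is toll-free, and at least $l_a$ otherwise.
- **(b)** $\bar\delta(i,j)\ge0$ whenever $i$ and $j$ are on the same side of $W$, or both lie on $p_1$, or both lie on $p_2$.
- **(c)** $\bar\delta(i,u)+\bar\delta(v,j)\ge0$ whenever $i\in W$ and $j\notin W$ lie on one path, $u$ precedes or equals $v$ on the other path, and $u,v$ are on the same side of $W$.

We first show that the tolls on $p_1\cup p_2$ that extend to feasible solutions of INV are exactly the vectors $T(\varphi)$ with $\varphi\in\bigcup_WQ_W$.

*Every feasible solution arises in this way.* Take a feasible solution and put $\Delta=\lambda^1-\lambda^2$. The constraints of INV make $\Delta$ nondecreasing along $p_1$ and nonincreasing along $p_2$. Let $W$ be the longest initial segment such that $\Delta_i\le\Delta_j$ for all $i\in p_1\cap W$ and $j\in p_2\cap W$. We claim that there is a number $\Delta^*$ with

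$$\Delta\le\Delta^*\ \text{ on } (p_1\cap W)\cup(p_2\setminus W),\qquad \Delta\ge\Delta^*\ \text{ on } (p_2\cap W)\cup(p_1\setminus W).$$

This is clear if $W=N$. Otherwise, maximality and monotonicity show that the next node $v$ lies on exactly one path. If that path is $p_1$, then $\Delta_v$ exceeds the minimum of $\Delta$ on $p_2\cap W$, and this minimum serves as $\Delta^*$. The other case is symmetric.

Add a constant to $\lambda^2$ so that $\Delta^*=0$. Put $\varphi=\min(\lambda^1,\lambda^2)$ on $W$, and $\varphi=\max(\lambda^1,\lambda^2)$ elsewhere. Then $\varphi=\lambda^k$ on $p_k$, which gives (a). The minimum and the maximum of $\lambda^1$ and $\lambda^2$ both satisfy the arc inequalities of INV, which gives (b). Condition (c) states that a detour along the other path, from $u$ to $v$, is not a shortcut. Hence $\varphi\in Q_W$.

*Every point of $Q_W$ gives a feasible solution.* Let $\varphi\in Q_W$, set the tolls $T(\varphi)$, and close all other toll arcs. Cut any $s_1$–$t_1$ path into *steps* at its nodes in $V$. Define the reduced length of a step $(i,j)$ as its length plus $\varphi_i-\varphi_j$. This is zero for an arc of $p_1\cup p_2$, and at least $\bar\delta(i,j)$ for any other step, since such a step is toll-free. We must show that the reduced lengths have a nonnegative sum.

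No step enters $W$, and at most one step $(x,y)$ leaves it. By (b), only this step can be negative, and only if neither $p_1$ nor $p_2$ contains both $x$ and $y$.

Suppose $x\in p_1$ and $y\in p_2$. Let $(v,j)$ be the first later step that ends on $p_1$. Then $v\in p_2\setminus p_1$, and by acyclicity $y$ precedes or equals $v$ on $p_2$. If this step is toll-free, (c) shows that it compensates for $(x,y)$. Otherwise it is an arc of $p_2$, so $j$ lies on both paths, and (c) gives $\bar\delta(x,y)+\bar\delta(j,j)\ge0$. In either case the sum is nonnegative.

If instead $x\in p_2$ and $y\in p_1$, the same argument applies to the last earlier step that starts on $p_1$. Thus $p_1$ is a shortest path, and by symmetry so is $p_2$.

*Dimension count.* For some $W$, the optimal solutions lying in $Q_W$ project onto a set of dimension at least 7. Choose a relative interior point of this polyhedron of optimal solutions. Fix its coordinates at $s_1,t_1,s_2,t_2$, and at the tails of the arcs of $p_1$ and $p_2$ that leave $W$. This fixes at most six coordinates.

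The profit depends only on the four terminal coordinates, so the resulting section $Q$ of $Q_W$ consists of optimal solutions. Its projection has dimension at least $7-6=1$.

Substitute $\xi_i=\varphi_i$ on $W$ and $\xi_i=-\varphi_i$ elsewhere, and write every condition as an upper bound on a linear form.

- In (a), the form is a difference of two coordinates, or it involves only one free coordinate, with coefficient $\pm1$.
- In (b), the form is a difference or is $-\xi_i-\xi_j$.
- In (c), the form is $-\xi_i-\xi_j\pm(\xi_u-\xi_v)$.

Proposition 5 therefore applies to $Q$, and some 0–1 direction of $Q$ has a nonzero projection. Along this direction each toll changes at rate $0$ or $\pm1$, because the ends of its arc are on the same side of $W$, or else its tail is fixed. This proves the first assertion. The second follows because no nonzero vector $(\eta,2\eta)$ is a multiple of a $\{0,\pm1\}$-vector. □

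## 4 A numerical example

We apply the construction of Theorem 1 to the elementary system $u+u+u=1$. Here $L=9$, and the highway is a single block $e_1,\dots,e_{10}$. It has nine separators of cost 9 and nine bypasses of cost 12. The whole network has 22 nodes and 45 arcs. We find $\gamma_1(0)=81$, $\gamma_1(\infty)=96$, $\gamma_2(0)=0$ and $\gamma_2(\infty)=9$, so $\pi=24$ for unit demands.

| test | toll arcs, in order | fixed cost | length at the optimum |
|---|---|---|---|
| $u+u+u\ge1$ | $e_7,e_5,e_3$ | 5 | 9 |
| $\bar u+\bar u+\bar u\ge2$ | $e_8,e_6,e_4$ | 4 | 9 |
| $u+\bar u\ge1$ | $e_9,e_2$ | 6 | 9 |
| $u\ge0$ | $e_1$ | 8 | 28/3 |
| $\bar u\ge0$ | $e_{10}$ | 8 | 29/3 |

Table 1: The test routes.

Collecting 15 from commodity 1 requires $T_i+T_{i+1}=3$ for odd $i$, and $T_1\ge T_3\ge\dots\ge T_9$. Collecting 9 from commodity 2 requires every route of Table 1 to have length at least 9. The third route then makes the odd tolls equal, and the first two determine their value.

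The unique optimum charges $4/3$ on the odd arcs, $5/3$ on the even arcs, and 9 on $g$. Commodity 2 never uses the highway, yet its alternative routes rule out every integer optimum.

## 5 Conclusion and extensions

The network structure exploited in [14] for known paths extends to any number of pairs with a common origin or a common destination. For every other pattern of pairs, all rational polytopes occur, up to affine isomorphism, as sets of optimal tolls. With two pairs, TOP remains NP-hard even when knowledge of the toll arcs in use is combined with planarity, bounded cutwidth and 0–1 costs.

Several questions remain. Theorem 2 relies on exponentially fine tolls and gives no hardness of approximation, and we have not tried to minimize its constant $w$. Theorem 3 is a structural statement, and it would be useful to turn its description of the feasible tolls into a fast algorithm for two pairs on acyclic networks. Finally, our constructions use one-way roads. We do not know how many pairs are needed when costs and tolls are the same in both directions.
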